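\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Rad{\mathscr{R}}
\def\Hs{\mathcal{H}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Straight lines in Radon-CDT space: rigidity of sliced Wasserstein geodesics and a sharp $C^{1,1}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Radon cumulative distribution transform (Radon-CDT) places images in a Hilbert space, where they are interpolated and classified by linear methods. A segment in that space can be read as a sequence of images exactly when it is a geodesic of the sliced Wasserstein distance. Translations and scalings produce such segments. Here we show that the existence of any others is governed by the convex hull of the support. If the hull of a planar image has interior points and two corners, or just two boundary points near which it is not $C^{1,1}$, then no other segment starts at that image. Both endpoints are otherwise arbitrary compactly supported probability measures. For $C^1$ densities that are positive inside their hulls we obtain an exact criterion: a planar convex body carries a nontrivial geodesic if and only if its boundary is $C^{1,1}$. In that case it carries infinite-dimensional convex families of images. We also give extensions to every dimension.
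\end{abstract}

\section{Introduction}

Linear methods for image analysis work best in a representation in which the variations of interest follow straight lines. The Radon-CDT of Kolouri, Park and Rohde \cite{kpr} was designed to be such a representation. It records the quantile function of each projection of an image, and it turns translations and scalings into affine operations. Three of its uses rest on straight lines. Classes are shown to be separable by showing that they are convex \cite{kpr}, classes are modeled by linear subspaces \cite{shifat}, and images are morphed by inverting the segment between their transforms \cite{kpr,bonneel}.

The transform is injective but not onto, so a basic question lies behind all three uses: which segments in transform space consist of images? Since distances between transforms are sliced Wasserstein distances, this is also the question of finding the geodesics of that metric.

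What is known about individual segments consists, as far as we are aware, of examples. Park and Slep\v{c}ev \cite{ps} and Kitagawa and Takatsu \cite{kt} exhibited pairs of measures with no geodesic between them, and \cite{ps} points out that the inverse of a Radon-CDT interpolant need not be nonnegative. In the other direction, Hopper \cite{hopper} asked whether translations and scalings give the only geodesics, and constructed others from spherical shells and discs. For the related linear optimal transport embedding, Aldroubi, Li and Rohde \cite{alr} proved that only translations and scalings obey the composition rule for every template. None of these results decides which geodesics start at a given image.

In this paper we answer that question for a large class of images, using only the convex hull of the support, which we call the \emph{frame}. If the frame is a convex body with two corners, every geodesic to another image is a translation and scaling. The intensities play no role, and the other image is arbitrary. This covers pixel images, noncollinear point clouds, and all pictures that fill a rectangle. We then determine exactly which planar frames admit other geodesics between regular densities. They are the frames with $C^{1,1}$ boundary. In particular, the roundness in Hopper's examples cannot be traded for corners, although their symmetry can be dropped.

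We note that the proofs build on two earlier ideas. H\"agg \cite{hagg}, in solving the interior uniqueness problem of tomography, turned the moment conditions of a sinogram into a linear family of self-adjoint operators. We extend his construction to a pair of sinograms and obtain two commuting families. The second idea is that non-round boundary points of a numerical range belong to the spectrum \cite{hubner,sv,hansmann}. The main new step is a division lemma, which shows that at such a point the quotient of two of these families is a constant operator.

Section \ref{sec:pre} fixes notation. Section \ref{sec:main} states the theorems and their consequences, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The proofs of the theorems are in the Appendix.

\section{Preliminaries}
\label{sec:pre}

An \emph{image} is a compactly supported Borel probability measure on $\R^d$. Unless stated otherwise, $d=2$.

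\subsection{The Radon transform}

For $\omega\in S^{d-1}$, let $\Rad g(t,\omega)$ be the integral of $g$ over the hyperplane $\omega\cdot z=t$. A function $\varphi(t,\omega)$ satisfies the \emph{moment conditions} if, for every $k\ge0$, $\int t^k\varphi(t,\omega)\,dt$ is the restriction of a homogeneous polynomial of degree $k$ in $\omega$. These conditions hold for the projections of every compactly supported signed measure.

Conversely, suppose that $\varphi$ is smooth, vanishes for $|t|\ge a$, obeys $\varphi(-t,-\omega)=\varphi(t,\omega)$, and satisfies the moment conditions. Then $\varphi=\Rad g$ for a smooth $g$ supported in $\bar B(0,a)$, by the range and support theorems \cite[Ch.~I]{helgason}. The Fourier slice theorem and scaling give
\begin{equation}
\|g\|_\infty\le C_d\,a^{1-d}\max_{0\le j\le d+1}a^j\|\partial_t^j\varphi\|_\infty .
\label{eq:bound}
\end{equation}

\subsection{The Radon-CDT}

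For an image $\mu$ and $\xi\in\R^d$, let $F_\mu(x,\xi)=\mu\{z:\xi\cdot z\le x\}$, and let $Q_\mu(s,\xi)$, $0<s<1$, be the corresponding quantile function. If $\mu$ is supported in $\bar B(0,R)$, then $Q_\mu(s,\cdot)$ is $R$-Lipschitz. The Radon-CDT with respect to a reference density $I_0$ is
\[
\tilde\mu(t,\omega)=\big(Q_\mu(F_{I_0}(t,\omega),\omega)-t\big)\sqrt{\Rad I_0(t,\omega)} .
\]
The passage from $Q_\mu$ to $\tilde\mu$ is an affine isometry, so we work with $Q_\mu$ and call it the transform of $\mu$. The $L^2$ distance between transforms on $(0,1)\times S^{d-1}$ is the sliced Wasserstein distance $SW$.

We call $\nu$ a \emph{copy} of $\mu$ if it is the push-forward of $\mu$ under $z\mapsto\alpha z+b$ with $\alpha\ge0$. By the Cram\'er--Wold theorem, this is equivalent to $Q_\nu=\alpha Q_\mu+\xi\cdot b$.

\subsection{Frames}

The \emph{frame} of an image is the convex hull of its support. A convex body is a compact convex set $K$ with nonempty interior, and $h_K(\xi)=\max_{z\in K}\xi\cdot z$. An image is \emph{regular} if it has a density in $C^1(\R^d)$ that is positive in the interior of its frame.

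For $z\in K$, let $r(z)\ge0$ be the largest radius of a closed ball that contains $z$ and lies in $K$. We call $p\in\partial K$ \emph{rough} if there are $z_n\in\partial K$ with $z_n\to p$ and $r(z_n)\to0$. Equivalently, $\partial K$ is not $C^{1,1}$ in any neighborhood of $p$. Corners are rough, and $\partial K$ is $C^{1,1}$ exactly when $\inf_{\partial K}r>0$.

\section{Straight lines in the Radon-CDT space}
\label{sec:main}

Let $\mu_0,\mu_1$ be images with transforms $Q_0,Q_1$, and put $Q_t=(1-t)Q_0+tQ_1$. A geodesic, that is, a curve from $\mu_0$ to $\mu_1$ of length $SW(\mu_0,\mu_1)$, exists exactly when $Q_t$ is the transform of an image for all $t\in[0,1]$.

Our rigidity results need less than this. We call the pair \emph{consistent} if, for all integers $a,b\ge0$,
\begin{equation}
M_{ab}(\xi)=\int_0^1Q_0(s,\xi)^aQ_1(s,\xi)^b\,ds
\label{eq:mixed}
\end{equation}
is a homogeneous polynomial of degree $a+b$. We have
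\begin{equation}
\int_0^1Q_t^k\,ds=\sum_{b=0}^k\binom kb(1-t)^{k-b}t^bM_{k-b,b}(\xi),
\label{eq:bern}
\end{equation}
and any $k+1$ values of $t$ determine the $M_{k-b,b}$ linearly. Hence the pair is consistent as soon as the line $\{Q_t:t\in\R\}$ contains transforms of images for infinitely many $t$. We call $\mu_0$ \emph{rigid} if every image that is consistent with it is a copy of it.

\subsection{Rigidity}

\begin{theorem}
\label{thm:two}
Every planar image whose frame is a convex body with at least two rough points is rigid.
\end{theorem}

Thus a line through the transform of such an image either follows a translation and scaling, or meets the set of transforms of images in finitely many points. The proof is in Appendix \ref{app:two}.

\subsection{The $C^{1,1}$ threshold}

For regular images one rough point is enough, and this condition is exact.

\begin{theorem}
\label{thm:iff}
For a planar convex body $K$, the following are equivalent.
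\begin{enumerate}[i)]
\item The boundary of $K$ is $C^{1,1}$.
\item Some regular image with frame $K$ is consistent with a regular image that is not a copy of it.
\item There is an infinite-dimensional convex set of transforms of $C^\infty$ regular images with frame $K$.
\end{enumerate}
When these hold, the images that occur in sets as in iii) are $L^1$-dense among the probability densities on $K$.
\end{theorem}

Distinct images with the same frame $K$ are not copies of each other. So any two members of a set as in iii) are joined by a nontrivial geodesic, and iii) implies ii). Appendix \ref{app:one} proves that ii) implies i). Appendix \ref{app:flex} proves that i) implies iii) and the density statement.

Even on a smooth frame, rigidity is the typical case. The Cauchy transform
\[
C_\mu(\zeta)=\int\frac{d\mu(z)}{z_1+iz_2-\zeta}
\]
is holomorphic outside the frame $K$. We call $p\in\partial K$ \emph{singular} for $\mu$ if no holomorphic function on a disc around $p$ agrees with $C_\mu$ outside $K$.

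\begin{theorem}
\label{thm:gen}
A planar image with a density and at least two singular points is rigid. Moreover, every planar convex body $K$ supports a smooth probability density $g$ with the following property. For every probability density $f$ with frame $K$, the image $(1-\epsilon)f+\epsilon g$ is rigid for all but at most two values of $\epsilon\in[0,1)$.
\end{theorem}

The proof is in Appendix \ref{app:two}.

\subsection{Higher dimensions}

A \emph{vertex} of a convex body is a point whose normal cone has nonempty interior. A \emph{shadow} is an orthogonal projection onto a two-dimensional subspace.

\begin{theorem}
\label{thm:high}
Let $K\subset\R^d$ be a convex body, $d\ge2$.
\begin{enumerate}[a)]
\item If $K$ has two vertices, in particular if it is a polytope, then every image with frame $K$ is rigid.
\item If some shadow of $K$ has a rough point, then a regular image with frame $K$ is consistent with no regular images other than its copies.
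\item If $\partial K$ is $C^{1,1}$, then iii) and the density statement of Theorem \ref{thm:iff} hold.
\end{enumerate}
\end{theorem}

Part b) applies whenever $\partial K$ is not $C^1$, since one can project onto the span of two outer normals at the same point. Parts a) and b) are proved in Appendix \ref{app:high}, and part c) in Appendix \ref{app:flex}.

\subsection{Consequences for image modeling}

Let $\mu_0$ be a rigid planar image, for example any image with a nondegenerate polygon as its frame.

{\bf Convex classes.} A class of images that contains $\mu_0$ and is convex in transform space consists of copies of $\mu_0$, so it has dimension at most three. No generative model is assumed here. The sinogram-warping model of \cite{kpr} produces convex classes. Hence, for such a template, it contains only translations and scalings whenever all its members are images.

{\bf Interpolation.} Suppose that the image $\mu_1$ is not a copy of $\mu_0$. By \eqref{eq:bern}, one fixed moment condition fails for all but finitely many $t\in[0,1]$. The interpolated sinogram then does not come from any compactly supported signed measure. The obstruction therefore persists if negative intensities are allowed.

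{\bf Path lengths.} For the same pair, the length metric induced by $SW$ is strictly larger than $SW(\mu_0,\mu_1)$. Indeed, the infimum of lengths is attained \cite[Prop.~4.5]{ps}, so equality would give a geodesic.

\section{Examples}
\label{sec:ex}

\subsection{Symmetric frames}

Rough points of a centrally symmetric planar body come in pairs. Theorems \ref{thm:two} and \ref{thm:iff} therefore give a dichotomy with no regularity assumption on the images: all images with such a frame are rigid if and only if its boundary is not $C^{1,1}$. For instance, the unit ball of $\ell^p$ is the frame of an endpoint of a nontrivial geodesic exactly when $2\le p<\infty$.

\subsection{Degenerate frames}

Any two images on a common line are joined by a geodesic, namely their one-dimensional displacement interpolation. So the frame in Theorem \ref{thm:two} must have interior points.

\subsection{A single corner}

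Let $|o|>1$, and let $f$ be a smooth probability density that is radial about $o$ and positive exactly on $B(o,1)$. Its sinogram is $\varphi(u)$, where $u=t-\omega\cdot o$ and $\varphi$ is even. For even $v\in C_c^\infty(-\frac12,\frac12)$ with small $C^4$ norm, the map $T(t,\omega)=t(1+v(u))$ is increasing in $t$ and fixes $t=0$. The push-forward of the sinogram under $T$ has the moments
\[
\int\big[u(1+v(u))+(\omega\cdot o)v(u)\big]^k\varphi(u)\,du
\]
about $\omega\cdot o$. Odd powers of $u(1+v(u))$ integrate to zero, so the moment conditions hold. Applying \eqref{eq:bound} to the change in the sinogram shows that the new sinogram belongs to a density $f_v$ that is positive exactly on $B(o,1)$.

The images $\mu_v=\frac12(\delta_0+f_v)$ have transforms $T(Q_{\mu_0}(s,\omega),\omega)$, which are affine in $v$. Their common frame is the convex hull of a disc and a point, and has exactly one rough point. Thus ``two'' cannot be replaced by ``one'' in Theorem \ref{thm:two}, and regularity cannot be dropped from Theorem \ref{thm:iff}.

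\section{Summary and discussion}
\label{sec:con}

We have shown that the boundary of the frame controls the straight lines in the range of the Radon-CDT. On polygonal frames, the translation and scaling properties of \cite{kpr} account for all segments of images. On $C^{1,1}$ frames, a dense set of images lies in infinite-dimensional convex families, although an arbitrarily small perturbation makes any density rigid. Linear models in transform space remain useful as classifiers and as approximations, but on polygonal frames they cannot reproduce any further deformation exactly.

Several questions are not settled here. Theorem \ref{thm:two} allows finitely many exceptional points on a line, and we do not treat unbounded supports. Frames with exactly one rough point are classified only for regular images. For $d\ge3$, Theorem \ref{thm:high} leaves out bodies whose shadows are all $C^{1,1}$ without a uniform bound.

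\section{Appendix}

\subsection{Commuting pencils}
\label{app:model}

A \emph{pencil} is a family $X(\xi)=\xi_1X_1+\xi_2X_2$, where $X_1,X_2$ are bounded self-adjoint operators on a complex Hilbert space. They need not commute. The construction of $X$ below follows \cite{hagg}. We also need the second pencil and the vector $\psi$.

\begin{lemma}
\label{lem:model}
For $\xi\in\R^2$, let $\pi_\xi$ be a probability measure on the disc $\bar B(0,R|\xi|)\subset\R^2$. Suppose that each $\int x^ay^b\,d\pi_\xi$ is a homogeneous polynomial of degree $a+b$ in $\xi$. Then there are pencils $X,Y$ on a separable Hilbert space $\Hs$, and a unit vector $\psi$, with the following properties.
\begin{enumerate}[a)]
\item For every $\xi$, the operators $X(\xi),Y(\xi)$ commute, and their joint spectral measure at $\psi$ is $\pi_\xi$.
\item If the sections of a Borel set $N\subset S^1\times\R^2$ satisfy $\pi_\xi(N_\xi)=0$, then $1_{N_\xi}(X(\xi),Y(\xi))=0$ for almost every $\xi$. In particular, the joint spectrum is $\supp\pi_\xi$ for almost every $\xi$.
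\end{enumerate}
\end{lemma}

\begin{proof}
The moments determine $\pi_\xi$. Hence $\pi_\xi$ is weakly continuous in $\xi$, and $\pi_{c\xi}$ is its dilate by $c$ for every real $c$. It suffices to consider $\xi=\omega_\theta=(\cos\theta,\sin\theta)$ with $0\le\theta<\pi$.

Equip $\Omega=[0,\pi)\times\R^2$ with the probability measure $\frac1\pi\,d\theta\,d\pi_{\omega_\theta}(x,y)$, and set
\[
w=e^{2i\theta},\qquad u=e^{i\theta}x,\qquad v=e^{i\theta}y .
\]
Then $\bar u=\bar wu$ and $\bar v=\bar wv$. The map $(w,u,v)$ is essentially bounded and has a Borel inverse. By the Stone--Weierstrass theorem, the polynomials in $w,\bar w,u,v$ are dense in $L^2(\Omega)$.

Let $\A$ be the closure of the polynomials in $w,u,v$. The moment $\int x^ay^b\,d\pi_{\omega_\theta}$ is a combination of $e^{ik\theta}$ with $|k|\le a+b$ and $k\equiv a+b \pmod 2$. Therefore
\[
\int_\Omega w^ju^av^b=0\qquad(j\ge1,\ a,b\ge0).
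\]
Thus $\psi=1$ belongs to $\Hs=\A\ominus w\A$.

The space $\bigcap_{n\ge0}w^n\A$ is invariant under $w,\bar w,u,v$ and is orthogonal to $1$. Each of its elements therefore integrates to zero against every polynomial in these functions, so the space is zero. Since $\bigcup_nw^{-n}\A$ is dense, we obtain
\[
L^2(\Omega)=\bigoplus_{n\in\mathbb Z}w^n\Hs\cong L^2([0,\pi),d\theta/\pi;\Hs),
\]
where $w^nf$ corresponds to $\theta\mapsto e^{2in\theta}f$.

For $f\in\Hs$ and $g\in\A$, we have $uf\in\A$ and $\langle uf,w^2g\rangle=\langle f,wug\rangle=0$. Hence $uf=Sf+wS'f$ for bounded operators $S,S'$ on $\Hs$. For $g\in\Hs$,
\[
\langle S'f,g\rangle=\langle uf,wg\rangle=\langle f,ug\rangle=\langle f,Sg\rangle ,
\]
so $S'=S^*$. Multiplication by $x$ thus corresponds to the pointwise action of
\[
X(\omega_\theta)=e^{-i\theta}S+e^{i\theta}S^*,
\]
which defines a pencil. In the same way, multiplication by $y$ gives a pencil $Y$. The two commute for almost every $\theta$, and so for every $\theta$.

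Multiplication by a bounded Borel function $\phi(\theta,x,y)$ corresponds to $\phi(\theta,X(\omega_\theta),Y(\omega_\theta))$. Taking $\phi$ to be an indicator gives the first assertion of b). Taking $\phi=\chi(\theta)x^ay^b$ with arbitrary $\chi$, and evaluating at $\psi$, shows that the two measures in a) have the same moments for almost every $\theta$. By continuity this holds for every $\theta$. The last assertion follows by taking $N_\xi=\R^2\setminus\supp\pi_\xi$.
\end{proof}

Now let $\mu_0,\mu_1$ be a consistent planar pair with frames $K_0,K_1$, where $K_0$ is a convex body. Apply Lemma \ref{lem:model} to the law $\pi_\xi$ of $(Q_0(\cdot,\xi),Q_1(\cdot,\xi))$, and put $Z=X+Y$. Both quantile functions are nondecreasing. Hence, for almost every $\xi$,
\begin{equation}
(x-x')(y-y')\ge0\quad\text{for all }(x,y),(x',y')\text{ in the joint spectrum of }X(\xi),Y(\xi).
\label{eq:mono}
\end{equation}
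For the same reason,
\begin{equation}
\max\spec X(\xi)=h_{K_0}(\xi),\qquad\max\spec Y(\xi)=h_{K_1}(\xi),\qquad\max\spec Z(\xi)=h_{K_0+K_1}(\xi).
\label{eq:top}
\end{equation}
By continuity, \eqref{eq:top} holds for every $\xi$. For a unit vector $f$, write $m_X(f)=(\langle X_1f,f\rangle,\langle X_2f,f\rangle)$. By \eqref{eq:top}, $m_X(f)\in K_0$, and similarly for $Y$ and $Z$.

We may translate the two images separately, or apply one invertible linear map to both. The pencils change in the same way and keep all these properties.

\subsection{Boundary points in the spectrum}
\label{app:spec}

We call $p\in\R^2$ a \emph{spectral point} of a pencil $X$ if there are unit vectors $f_n$ with
\begin{equation}
(X(\xi)-\xi\cdot p)f_n\to0\quad\text{for every }\xi.
\label{eq:approx}
\end{equation}
The next lemma is a variant of the results in \cite{hubner,sv,hansmann}. We need the freedom in the choice of $f_n$ that its proof provides.

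\begin{lemma}
\label{lem:rough}
If $\max\spec X(\xi)=h_K(\xi)$ for a convex body $K$ and all $\xi$, then every rough point $p$ of $K$ is a spectral point of $X$.
\end{lemma}

\begin{proof}
Let $D$ be the diameter of $K$ and $W$ its minimal width. The function $r$ is concave and upper semicontinuous on $K$. Take $z_n\in\partial K$ with $z_n\to p$ and $r(z_n)\to0$.

We first arrange that the $z_n$ are exposed points. If $z_n$ lies inside an edge, let $a_n$ be the nearer endpoint. Concavity gives $r(a_n)\le2r(z_n)$. The body contains a triangle with base $[a_n,2z_n-a_n]$ and height at least $W$. This triangle contains the half-disc of radius $|z_n-a_n|W/D$ about $z_n$. So $r(z_n)\ge|z_n-a_n|W/(2D)$, and $a_n\to p$. We may therefore take the $z_n$ extreme. Exposed points are dense among extreme points by Straszewicz's theorem \cite{schneider}, so upper semicontinuity lets us take them exposed.

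Let $z$ be exposed by the unit normal $\nu$. Let $g_k$ be any unit vectors with $\langle X(\nu)g_k,g_k\rangle\to h_K(\nu)$. Then $m_X(g_k)\to z$. Choose orthonormal coordinates with $z=0$ and $\nu=(0,-1)$. Then $X_2\ge0$, and so $X_2g_k\to0$. Put $\sigma=\limsup\|X_1g_k\|\le D$.

For unit $\xi$ we have $(h_K(\xi)-X(\xi))(X(\xi)+D)\ge0$. Evaluating at $g_k$ gives
\[
h_K(\xi)\ge\frac{\sigma^2\xi_1^2}{D}=\frac{\sigma^2}{D}(1-\xi_2)(1+\xi_2).
\]
Let $\eta=W^2/(8D^2)$. If $1-\xi_2\le\eta$, then $h_K(\xi)\ge W/2$, because $h_K$ is $D$-Lipschitz and $h_K(0,1)\ge W$. In all cases, therefore, $h_K(\xi)\ge(\eta\sigma^2/D)(1+\xi_2)$. The right side is the support function of a disc through $0$, so $\sigma^2\le Dr(z)/\eta$.

Apply this at each $z_n$, and take for $f_n$ a sufficiently late $g_k$.
\end{proof}

Return to a consistent pair. Suppose that \eqref{eq:approx} holds and that $m_Y(f_n)\to q$, as we can arrange by passing to a subsequence. Then
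\begin{equation}
(X(\xi)-\xi\cdot p)(Y(\xi)-\xi\cdot q)\ge0\quad\text{for every }\xi.
\label{eq:sign}
\end{equation}
To see this, let $\xi$ satisfy \eqref{eq:mono} and let $(x,y)$ be in the joint spectrum. Then $(X(\xi)-x)(Y(\xi)-y)\ge0$. Evaluating at $f_n$ gives $(\xi\cdot p-x)(\xi\cdot q-y)\ge0$ in the limit. This proves \eqref{eq:sign} for almost every $\xi$, and continuity gives the rest.

We call $(p,q)$ an \emph{anchor} if, in addition, $p+q\in\partial(K_0+K_1)$.

\begin{lemma}
\label{lem:anchor}
Suppose that $p$ is a rough point of $K_0$, or that $\mu_0$ has a density and $p$ is singular for it. Then $(p,q)$ is an anchor for some $q$.
\end{lemma}

\begin{proof}
In the first case, use \eqref{eq:top} to choose the vectors in the proof of Lemma \ref{lem:rough} so that $\langle Z(\nu)g_k,g_k\rangle\to h_{K_0}(\nu)+h_{K_1}(\nu)$. This forces $\langle X(\nu)g_k,g_k\rangle\to h_{K_0}(\nu)$, as required there. It also makes the distance from $m_Z(g_k)$ to $\partial(K_0+K_1)$ tend to zero. We can choose the $f_n$ with the same property.

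In the second case, let $N=X_1+iX_2$. Its numerical range, and hence its spectrum, lies in $K_0$. The polynomial identity $\langle X(\xi)^k\psi,\psi\rangle=\int(\xi\cdot z)^kd\mu_0$ remains true at $\xi=(1,i)$. Therefore
\[
C_{\mu_0}(\zeta)=\langle(N-\zeta)^{-1}\psi,\psi\rangle
\]
for large $\zeta$, and so everywhere outside $K_0$. A singular point $p$ must then lie in $\spec N$. It is a boundary point of the spectrum, so $(N-p)f_n\to0$ for some unit vectors $f_n$.

After a rigid motion, $p=0$ and $X_2\ge0$. Then $\langle X_2f_n,f_n\rangle=\operatorname{Im}\langle Nf_n,f_n\rangle\to0$. Thus $X_2f_n\to0$, and then $X_1f_n\to0$, which is \eqref{eq:approx}. Finally, let $\nu=(0,-1)$. Since $\mu_0$ has a density, $x<0$ holds $\pi_\nu$-almost everywhere. By \eqref{eq:sign}, $y\le\nu\cdot q$ holds $\pi_\nu$-almost everywhere. Hence $h_{K_1}(\nu)=\nu\cdot q$, and $p+q$ is a boundary point of $K_0+K_1$.
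\end{proof}

\subsection{The division lemma}
\label{app:div}

\begin{lemma}
\label{lem:div}
If $(p,q)$ is an anchor, there is an operator $0\le\Lambda\le1$, commuting with $X_j$ and $Z_j$ for $j=1,2$, such that
\[
X(\xi)-\xi\cdot p=\Lambda\big(Z(\xi)-\xi\cdot(p+q)\big)\quad\text{for every }\xi .
\]
\end{lemma}

\begin{proof}
Translate so that $p=q=0$. The origin is then a boundary point of $K_0+K_1$, so we can rotate to make $Z_2\ge0$. For $\epsilon>0$ and $\operatorname{Im}\tau\ge0$, the operator $Z(1,\tau)+i\epsilon$ has imaginary part at least $\epsilon$. Hence
\[
G_\epsilon(\tau)=X(1,\tau)\,\big(Z(1,\tau)+i\epsilon\big)^{-1}
\]
is holomorphic in the upper half-plane, continuous up to the boundary, and of norm $O((1+|\tau|)/\epsilon)$.

For real $\tau$, this operator is the function $x/(x+y+i\epsilon)$ of the commuting pair $X(1,\tau),Y(1,\tau)$. By \eqref{eq:sign}, $xy\ge0$ on the joint spectrum, so $\|G_\epsilon(\tau)\|\le1$. The Phragm\'en--Lindel\"of principle extends this bound to the half-plane. Each matrix coefficient of $G_\epsilon$ is therefore the Poisson integral of its boundary values.

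For real $\tau$, as $\epsilon\to0$, $G_\epsilon(\tau)$ converges strongly to a self-adjoint operator between $0$ and $1$. By dominated convergence in the Poisson formula, $G_\epsilon(\tau)$ converges weakly for $\operatorname{Im}\tau>0$ to a self-adjoint operator between $0$ and $1$. The limit is holomorphic in $\tau$ by Vitali's theorem. A holomorphic function with self-adjoint values is constant. Call this constant $\Lambda$.

Letting $\epsilon\to0$ in $G_\epsilon(\tau)(Z(1,\tau)+i\epsilon)=X(1,\tau)$ gives $\Lambda Z_j=X_j$ for $j=1,2$. Taking adjoints shows that $\Lambda$ commutes with $Z_j$, and hence with $X_j$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:two} and \ref{thm:gen}}
\label{app:two}

Let $\mu_1$ be consistent with $\mu_0$. Under the hypothesis of either theorem, Lemma \ref{lem:anchor} gives anchors $(p,q)$ and $(p',q')$ with $p\ne p'$. Normalize so that $p=q=0$ and $p'=(1,0)$.

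Evaluate $X(\xi)Y(\xi)\ge0$ along the sequence that defines $(p',q')$. This gives $\xi_1(\xi\cdot q')\ge0$ for all $\xi$, so $q'=(\alpha,0)$ with $\alpha\ge0$. Put $\beta=1+\alpha$. Lemma \ref{lem:div} gives operators $\Lambda,\Lambda'$ with
\[
X(\xi)=\Lambda Z(\xi),\qquad X(\xi)-\xi_1=\Lambda'\big(Z(\xi)-\beta\xi_1\big).
\]
Their difference $\Delta=\Lambda-\Lambda'$ commutes with $Z_j$, $X_j$ and $Y_j$, and satisfies
\[
\Delta Z_2=0,\qquad\Delta Z_1=1-\beta\Lambda' .
\]
Split $\Hs=\Hs_0\oplus\Hs_1$ with $\Hs_0=\ker\Delta$. Both summands reduce the pencils. On $\Hs_0$ we have $\Lambda=\Lambda'=1/\beta$, and so $Y=\alpha X$. On $\Hs_1$ the operator $\Delta$ is injective. There $Z_2=0$, and so $X_2=Y_2=0$.

Suppose that $Y_1\ne\alpha X_1$ on $\Hs_1$. Then the joint spectrum of $X_1,Y_1$ on $\Hs_1$ contains a point $(x_0,y_0)$ with $y_0\ne\alpha x_0$. This point lies in the joint spectrum of $X(1,\tau),Y(1,\tau)$ for every real $\tau$. Choose a nonempty bounded open interval $J$, adjacent to $x_0$, on which $(x-x_0)(\alpha x-y_0)<0$.

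By \eqref{eq:mono}, for almost every $\tau$ the spectrum of $X(1,\tau)$ on $\Hs_0$ misses $J$. On $\Hs_1$ this operator does not depend on $\tau$. Therefore
\[
\mu_0\{z:z_1+\tau z_2\in J\}=\|1_J(X(1,\tau))\psi\|^2
\]
has the same value for almost every $\tau$. Letting $\tau\to\infty$ shows that the value is $\mu_0(J\times\{0\})$. Consequently the open set $\{z_2\ne0,\ z_1+\tau z_2\in J\}$ is $\mu_0$-null for almost every $\tau$. For a countable dense set of such $\tau$, these sets cover $\{z_2\ne0\}$. So $\mu_0$ is supported on a line, a contradiction.

Hence $Y=\alpha X$ on all of $\Hs$. It follows that $Q_1=\alpha Q_0$, so $\mu_1$ is a copy of $\mu_0$. This proves Theorem \ref{thm:two} and the first assertion of Theorem \ref{thm:gen}.

For the second assertion, fix distinct $p,p'\in\partial K$. Choose distinct interior points $\zeta_n$ whose accumulation points are exactly $p$ and $p'$. Let $g=\sum c_nb_n$, where $b_n$ is a smooth probability density in $K$ that is radial about $\zeta_n$. Take $c_n>0$ with sum one, decreasing fast enough that $g$ is smooth. Outside $K$ we have $C_g(\zeta)=\sum c_n/(\zeta_n-\zeta)$. This series is meromorphic off $\{p,p'\}$, and its poles accumulate at both points. By the identity theorem, both points are singular for $g$.

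If $p$ were nonsingular for $(1-\epsilon)f+\epsilon g$ at two values of $\epsilon$, then by linearity it would be nonsingular for $g$. The same holds for $p'$. So both points are singular for all but at most two values of $\epsilon$. \qed

\subsection{One rough point suffices for regular images}
\label{app:one}

For a planar convex body $K$ with $0\in\partial K$, let $\Xi$ be the set of unit vectors $\xi$ for which the line $\xi\cdot z=0$ meets the interior of $K$.

\begin{lemma}
\label{lem:one}
Let $\mu_0$ be a regular planar image with frame $K$. Let $X$ be a pencil with $\max\spec X(\xi)=h_K(\xi)$, whose spectral measures at $\psi$ are the projections of $\mu_0$. Suppose that $0\in\partial K$ is a spectral point of $X$. Let $\Lambda$ be a self-adjoint operator that commutes with $X_1,X_2$ and satisfies $\Lambda=\lambda(X(\xi),\xi)$ for almost every unit $\xi$. Here $\lambda$ is bounded, Borel, and continuous at each point of $\{0\}\times\Xi$. Then $\psi$ is an eigenvector of $\Lambda$.
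\end{lemma}

\begin{proof}
Fix $\xi_0\in\Xi$ and $\epsilon>0$. For some $C$, we have $|\lambda(x,\xi)-\lambda(0,\xi_0)|\le\epsilon+C|x|$ for all $x$ and all $\xi$ near $\xi_0$. Letting $\xi\to\xi_0$ through the full-measure set gives
\begin{equation}
\|(\Lambda-\lambda(0,\xi_0))f\|\le\epsilon\|f\|+C\|X(\xi_0)f\|\qquad(f\in\Hs).
\label{eq:cont}
\end{equation}
Applied to the vectors in \eqref{eq:approx}, this shows that $(\Lambda-\lambda(0,\xi_0))f_n\to0$. So $\lambda_0=\lambda(0,\xi_0)$ does not depend on $\xi_0$.

Restrict all operators to the spectral subspace on which $|\Lambda-\lambda_0|\ge2\epsilon$, and let $\psi'$ be the component of $\psi$ in it. It suffices to show that $\psi'=0$. By \eqref{eq:cont}, $X(\xi)$ is now invertible for every $\xi\in\Xi$. After a linear change of coordinates, the tangent cone of $K$ at $0$ is either the upper half-plane or the positive quadrant.

In the half-plane case, $X_2\ge0$, and $X_1+\tau X_2$ is invertible for all real $\tau$. The self-adjoint operator $X_2^{1/2}X_1^{-1}X_2^{1/2}$ has the same nonzero spectrum as $X_1^{-1}X_2$, which has no nonzero real spectrum. It therefore vanishes, and
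\begin{equation}
X(1,\tau)^{-1}=X_1^{-1}-\tau X_1^{-1}X_2X_1^{-1}.
\label{eq:half}
\end{equation}

In the quadrant case, $X_1,X_2\ge0$, and $X_1+\tau X_2$ is invertible for $\tau<0$. The sum $S=X_1+X_2$ is invertible. Otherwise both $X_j$ would tend to zero along a sequence of unit vectors, and so would $X_1-X_2$. Put $G=S^{-1/2}X_1S^{-1/2}$, so that $0\le G\le1$. Since $G+\tau(1-G)$ is invertible for all $\tau<0$, the operator $G$ is a projection. Thus
\begin{equation}
X(1,\tau)^{-1}=S^{-1/2}\big(G+\tau^{-1}(1-G)\big)S^{-1/2}.
\label{eq:quad}
\end{equation}

In both cases $\|X(1,\tau)^{-1}\|=O(|\tau|)$ as $\tau\to-\infty$. The density of $\mu_0$ is $C^1$ and vanishes for $z_2\le0$, so $\mu_0\{z_2\le\delta\}=o(\delta^2)$. The spectral measure at $\psi'$ is dominated by the one at $\psi$. Hence, for every $L>0$,
\[
\|X(1,\tau)^{-1}\psi'\|^2\le L^{-2}+O(\tau^2)\,\mu_0\{|z_1+\tau z_2|\le L\}=L^{-2}+o(1).
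\]
Therefore $X(1,\tau)^{-1}\psi'\to0$. In case \eqref{eq:half} this vector is affine in $\tau$, so it vanishes and $\psi'=0$. In case \eqref{eq:quad} we obtain $GS^{-1/2}\psi'=0$. Exchanging the two coordinates gives $(1-G)S^{-1/2}\psi'=0$, so again $\psi'=0$.
\end{proof}

\begin{proof}[Proof that ii) implies i) in Theorem \ref{thm:iff}]
Let $\mu_0,\mu_1$ be regular and consistent, and suppose that $K_0$ has a rough point $p$. Take an anchor $(p,q)$ and translate so that $p=q=0$. Lemma \ref{lem:div} gives $X=\Lambda Z$.

On the open set of $(x,\xi)$ where $0<F_{\mu_0}(x,\xi)<1$, put $T(x,\xi)=Q_1(F_{\mu_0}(x,\xi),\xi)$. Both sinograms are continuous, and each is positive on the lines that meet the interior of its frame. So $T$ and $\partial_xT>0$ are continuous. By \eqref{eq:sign}, $xT(x,\xi)\ge0$, and hence $T(0,\xi)=0$ for $\xi\in\Xi$. It follows that
\[
\lambda(x,\xi)=\frac{x}{x+T(x,\xi)}\in[0,1]
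\]
extends continuously to $\{0\}\times\Xi$. Set $\lambda=0$ wherever it is still undefined.

By Lemma \ref{lem:model}b), for almost every $\xi$ the joint spectral measure is carried by the part of the graph of $T(\cdot,\xi)$ where $x\ne0$. For such $\xi$, the operator $Z(\xi)$ has dense range and $X(\xi)=\lambda(X(\xi),\xi)Z(\xi)$. Thus $\Lambda=\lambda(X(\xi),\xi)$.

Lemma \ref{lem:one} now gives $\Lambda\psi=\lambda_0\psi$. So $(X(\xi)-\lambda_0Z(\xi))\psi=0$ for every $\xi$, which means that $Q_0=\lambda_0(Q_0+Q_1)$. Since $Q_0\ne0$, we have $0<\lambda_0\le1$. Hence $\mu_1$ is a copy of $\mu_0$.
\end{proof}

\subsection{Convex families on $C^{1,1}$ frames}
\label{app:flex}

Let $K\subset\R^d$, $d\ge2$, have $C^{1,1}$ boundary, and place the origin in its interior. We construct a density whose sinogram does not depend on the direction for hyperplanes near the origin. The building blocks are projective versions of the classical null functions for the interior problem \cite[Sec.~VI.4]{natterer}.

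{\bf Ellipsoids.} There is $r_1>0$ such that the interior of $K$ is covered by the interiors of ellipsoids $\E$ with $B(0,r_1)\subset\E\subset K$.

To see this, let $z\in\partial K$ have inner unit normal $n$. Apply the affine map that fixes the tangent hyperplane pointwise and sends $0$ to $z+n$. These maps are uniformly bi-Lipschitz, and $\inf_{\partial K}r>0$. So, for some $\rho\in(0,1]$ independent of $z$, the new body contains the balls of radius $\rho$ about $z+\rho n$ and $z+n$. Their convex hull contains the ellipsoid of revolution with axis $[z,z+(1+\rho)n]$ and equatorial radius $\rho$. Indeed, with $A=(1+\rho)/2$ and $n$ as the last coordinate direction, the centered support functions satisfy
\[
\big(\rho^2|\xi'|^2+A^2\xi_d^2\big)^{1/2}\le\rho|\xi|+(A-\rho)|\xi_d| .
\]
The interior of this ellipsoid contains $(z,z+n]$ and a ball of fixed radius about $z+n$. Undoing the affine map proves the claim. Fix a countable subcover.

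For each $\E$, choose a projective map $\Psi(z)=Mz/\ell(z)$ of $\E$ onto the unit ball, where $\ell$ is affine and positive on $\E$. Such a map is obtained from an affine map onto the ball, followed by a projective automorphism of the ball that returns the image of $0$ to the center. Since $B(0,r_1)\subset\E\subset K$, the maps can be chosen $L$-bi-Lipschitz with a common $L\ge1$. On each hyperplane, the Jacobian of $\Psi$ is a constant multiple of $\ell^{-d}$.

{\bf Blocks.} Fix a smooth radial function $b\ge0$ that is positive exactly on the open unit ball. A \emph{block} is a function
\[
g=\ell^{-d}\,(Pb)\circ\Psi\ \text{ on }\E,\qquad g=0\ \text{ elsewhere},
\]
where $P$ is a polynomial that is positive on the closed ball. Blocks are smooth. By the Weierstrass theorem and the covering property, finite sums of blocks are $L^1$-dense among the nonnegative integrable functions on $K$.

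We claim that for each block $g$ and each $a<\min(r_1,1)/(4L^2)$ there is a smooth $g^*$ such that
\begin{equation}
\supp g^*\subset\bar B(0,2L^2a),\qquad|g^*|\le C_ga^{1-d},\qquad\Rad(g-g^*)(t,\omega)=0\ \text{ for }|t|<a,
\label{eq:null}
\end{equation}
with $C_g$ independent of $a$.

Since $\Rad$ commutes with rotations, $\Rad(Pb)$ is a finite sum $\sum_j\varphi_j(t)H_j(\omega)$. Here $H_j$ is a real spherical harmonic of degree $k_j$, and $\varphi_j$ is smooth with parity $(-1)^{k_j}$. Let $\chi\ge0$ be an even smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\delta=La$.

Multiply $\varphi_j$ by $\chi(t/\delta)$. Then remove its moments of order less than $k_j$ by subtracting a combination of fixed smooth functions of $t/\delta$, of the same parity, supported in $\delta<|t|<2\delta$. The resulting functions $\varphi_j^*$ satisfy $\delta^i|\partial_t^i\varphi_j^*|\le C$ for $i\le d+1$, uniformly in $\delta$.

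The $k$th moment of $\sum_j\varphi_j^*H_j$ involves only degrees $k_j\le k$ with $k_j\equiv k\pmod2$, so the moment conditions hold. The sum is therefore $\Rad\gamma$ for a smooth $\gamma$ supported in $\bar B(0,2\delta)$, and $|\gamma|\le C\delta^{1-d}$ by \eqref{eq:bound}. It agrees with $\Rad(Pb)$ for $|t|\le\delta$. By the Jacobian formula, $g^*=\ell^{-d}\gamma\circ\Psi$ satisfies \eqref{eq:null}.

{\bf The base image.} Approximate a given probability density on $K$ in $L^1$ by a sum of blocks $g_1+\dots+g_N$. Let $(g_n)_{n>N}$ contain one block for each ellipsoid of the cover. With $C_*=1+\sum_{n\le N}C_{g_n}$, set
\[
f=\sum_n\epsilon_ng_n+\Big[C_*a^{1-d}\chi\Big(\frac{|z|}{2L^2a}\Big)-\sum_n\epsilon_ng_n^*\Big],
\]
where $\epsilon_n=1$ for $n\le N$. First choose $a$ small. Then choose $\epsilon_n>0$ for $n>N$ so small that both series converge in $C^\infty$, that $\sum_{n>N}\epsilon_nC_{g_n}\le1$, and that $\sum_{n>N}\epsilon_n\|g_n\|_1\le a$.

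The bracket is nonnegative and has $L^1$ norm $O(a)$. After normalization, $f$ is a smooth regular image with frame $K$, as close as we wish to the given density. By \eqref{eq:null}, $\Rad f(t,\omega)=\varphi(t)$ for $|t|<a$, where $\varphi$ is smooth, even and independent of $\omega$.

{\bf The convex family.} Let $v\in C_c^\infty(-a,a)$ be odd, with small $C^{d+2}$ norm. Push each projection of $f$ forward by the increasing map $t\mapsto t+v(t)$. The sinogram changes by an even smooth function of $t$ alone, which has integral zero, is supported in $(-a,a)$, and is small in $C^{d+1}$. This change satisfies the moment conditions. By \eqref{eq:bound}, it is the Radon transform of a uniformly small smooth function supported in $\bar B(0,a)$.

Adding this function to $f$ gives a smooth regular image $f_v$ with frame $K$, and
\[
Q_{f_v}(s,\omega)=Q_f(s,\omega)+v\big(Q_f(s,\omega)\big).
\]
The right side is affine and injective in $v$. As $v$ ranges over a small $C^{d+2}$ ball, we obtain an infinite-dimensional convex set containing $Q_f$. This completes the proofs of Theorem \ref{thm:iff} and Theorem \ref{thm:high}c). \qed

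\subsection{Rigidity in higher dimensions}
\label{app:high}

Let $\mu_0,\mu_1$ be consistent images in $\R^d$, translated to have mean zero, and let $\mu_0$ have frame $K$. Their projections onto any two-dimensional subspace are consistent, since their transforms are the restrictions of $Q_0,Q_1$ to that subspace.

\begin{proof}[Proof of Theorem \ref{thm:high}a)]
Fix $\xi_0$ in the interior of the normal cone at one vertex. Let $\xi$ be independent of $\xi_0$ and interior to the normal cone at the other vertex. The shadow of $K$ on the span of $\xi_0,\xi$ has two distinct corners. By Theorem \ref{thm:two}, $Q_1=\alpha Q_0$ on this span. The number $\alpha$ is determined at $\xi_0$, so it does not depend on $\xi$. By \eqref{eq:mixed}, $\int(Q_1-\alpha Q_0)^2ds$ is a quadratic form. It vanishes on an open set, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}b)]
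Suppose that both images are regular and that the shadow of $K$ on the plane $\Pi$ has a rough point. Projections of regular images are regular. By Appendix \ref{app:one}, $V=Q_1-\alpha Q_0$ vanishes for $\xi\in\Pi$, for some $\alpha\ge0$.

Fix $\eta\notin\Pi$. By the implicit function theorem, $Q_0$ and $Q_1$ are $C^1$ on $(0,1)\times(\R^d\setminus\{0\})$. So
\[
U(s,\xi)=\lim_{t\to0}\frac{V(s,\xi+t\eta)}{t},\qquad\xi\in\Pi\setminus\{0\},
\]
exists and is continuous. The quotients are uniformly bounded, because $V$ is Lipschitz in its second argument. Evaluated at $\xi+t\eta$, the integral $\int Q_0^aV^bds$ is a homogeneous polynomial of degree $a+b$ in $(\xi,t)$, and it is $O(|t|^b)$. Dividing by $t^b$ shows that $\int Q_0^aU^bds$ is a homogeneous polynomial of degree $a$ on $\Pi$.

Identify $\Pi$ with $\R^2$, and apply Lemma \ref{lem:model} to the laws of $(Q_0,\xi_1U)$. The second pencil satisfies $\|Y(\xi)\|\le C|\xi_1|$. So $Y(\xi)=\xi_1\Lambda$ for an operator $\Lambda$ that commutes with $X_1,X_2$. By Lemma \ref{lem:model}b), $\max\spec X(\xi)$ is the support function of the shadow, and
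\[
\Lambda=U\big(F_{\mu_0}(X(\xi),\xi),\xi\big)\quad\text{for almost every }\xi .
\]
The rough point is spectral by Lemma \ref{lem:rough}. Lemma \ref{lem:one}, applied with that point as the origin, shows that $\psi$ is an eigenvector of $\Lambda$. Hence $U$ is constant. Since both images have mean zero, $\int U\,ds=0$, and so $U=0$.

The nonnegative quadratic form $\int V^2ds$ vanishes on $\Pi$. Its value at $\xi+t\eta$ is therefore $t^2\int V(s,\eta)^2ds$ for $\xi\in\Pi$. Dividing by $t^2$ and letting $t\to0$ gives $\int V(s,\eta)^2ds=\int U^2ds=0$. Since $\eta$ was arbitrary, $Q_1=\alpha Q_0$.
\end{proof}

\end{document}
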